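\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ix}{\mathbb{I}_x}
\newcommand{\Ip}{\mathbb{I}_p}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf Riccati Equations for Communication and Control in\\
Partially Nested Teams:\\ A Proof by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

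\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of You and Zhang that
computes, by Riccati equations, the optimal control strategy in
linear-quadratic-Gaussian joint communication-control strategy optimization
(JCCO) under a fixed communication schedule. The hypotheses are theirs: the
baseline sharing is partially nested, actions that do not enter the dynamics
are never recorded, and every other action before the last timestep affects
another agent's next observation. Covariances and cost matrices may be
singular, and optimality is among all square-integrable strategies. We
complete the square with the centralized Riccati equation and bound each square
from below by a constant that does not depend on the strategy. This requires
neither a prior theorem on linear optimality nor a belief-state decision
process, and it shows that the Riccati matrices of You and Zhang are the
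centralized ones padded with zeros. As a byproduct, under the same hypotheses,
closed-loop communication decided from common information cannot improve on the
best open-loop schedule.
\end{abstract}

\section{Introduction}

Linear-quadratic-Gaussian (LQG) teams admit linear optimal strategies when
their information structure is static \cite{Radner} or partially nested (PN)
\cite{HoChu}, but recursive formulas for these strategies need more structure.
For example, \cite{KS,SA,Yoshikawa} solved the one-step-delay sharing pattern;
\cite{NKJ} treated two asymmetric versions of it; and \cite{MN} found the best
linear use of common information when the gains on private information are
held fixed.

You and Zhang \cite{YZ} recently formulated joint communication-control
strategy optimization (JCCO), in which agents may pay to share more than a
baseline protocol prescribes. Their main result \cite[Theorem IV.6]{YZ} gives
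the optimal controller for a fixed communication schedule, under a PN baseline
and the further conditions recalled in \S\ref{sec:prelim}. The one-step-delay
results do not cover it, since an agent may hold a long private history while
she is not driving the system.

The proof in \cite{YZ}, the only one we know of, goes through a chain of
reductions. It shows that common-information beliefs are strategy independent
by exchanging control laws one at a time. Following \cite{Gupta}, it shows that
they are Gaussian and builds a Markov decision problem on their means. It
extends \cite{HoChu} to singular data to obtain a linear optimum, and applies
\cite{MN} to make that optimum Markovian. Finally, it solves the dynamic program
over affine prescriptions and excludes the others by a stationarity argument.

These reductions can be avoided. Up to a constant, the control cost of any
strategy is a sum of weighted mean-square distances between the joint action
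and the action that the centralized linear-quadratic regulator (LQR) would
take. The error of the common estimate is the \emph{same random vector} under
all strategies. Each distance therefore has a strategy-independent lower bound,
found by linear regression, and one linear strategy attains all of these bounds
at once.

\paragraph{Contributions.}
(i) Under the hypotheses of \cite{YZ}, and for square-integrable strategies, we
obtain the optimal controller and the value function by the argument just
described (Theorem~\ref{thm:lqr}). (ii) We deduce all of
\cite[Theorem IV.6]{YZ} in its original form (Theorem~\ref{thm:main}), and find
that its Riccati equation reduces to the LQR equation, whatever the schedule.
(iii) We show that closed-loop communication decided from common information
gains nothing over open-loop communication (Corollary~\ref{cor:closed}). No
result of \cite{YZ} or of team theory is assumed.

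The ingredients have earlier sources. The closest in method is Afshari and
Mahajan \cite{AM}, who combined completion of squares \cite{Astrom} with a
static reduction in the manner of \cite{HoChu} to solve a different model, with
major and minor agents. Lemma~\ref{lem:error} is such a reduction.
Lemma~\ref{lem:static} is a version of Radner's theorem \cite{Radner}, allowing
singular data, for the team estimation problem studied in \cite{AMest}.
Controllers made of the LQR gain and a private correction are familiar from
one-step-delay sharing \cite{KS,SA,NKJ}. The observation in
Lemma~\ref{lem:reveal}, the Kalman filter on the augmented state, and the
substitution step in Corollary~\ref{cor:open} come from the proofs in
\cite{YZ}. Each of these is proved below.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|x\|_Q^2=x^\top Qx$, and $Q^\dag$ for the
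pseudo-inverse. We use the Gaussian conditioning formula: if $(a,b)$ is centered
and jointly Gaussian, possibly singular, then
$\EE[a\mid b]=\cov(a,b)\cov(b)^\dag b$, and $a-\EE[a\mid b]$ is independent
of $b$.

\subsection{Problem formulation}

The model is that of \cite{YZ}. At each timestep $h\in[H]$, agent $i\in[n]$
observes $Y_{i,h}$ and chooses $U_{i,h}$, where
\begin{equation}\label{eq:system}
X_{h+1}=A_hX_h+\sum_{i=1}^nB_{i,h}U_{i,h}+W_{0,h},\qquad
Y_{i,h}=E_{i,h}X_h+W_{i,h}.
\end{equation}
The vectors $X_1$ and $W_{i,h}$, $0\le i\le n$, are independent centered
Gaussians, possibly singular. Dropping the agent index denotes stacking over
agents, as in $U_h,Y_h,B_h,E_h$. We call $U_{i,h}$ \emph{active} if
$B_{i,h}\ne0$.

Information sets are sets of labels $Y_{i,t},U_{i,t}$, which we also read as
stacked vectors. A \emph{projection} keeps the labels of its argument that are
on a fixed list. Each timestep has a baseline sharing $Z_h^b$, followed by
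additional sharing $Z_{i,h}^a$ selected by communication actions $M_{i,h}$ from
finite sets. Before ($h^-$) and after ($h^+$) additional sharing, agent $i$'s
information $I_{i,h^\pm}$ is the disjoint union of a common part $C_{h^\pm}$ and
a private part $P_{i,h^\pm}$. Here $C_{h^-}=C_{(h-1)^+}\cup Z_h^b$ and
$C_{h^+}=C_{h^-}\cup\bigcup_iZ_{i,h}^a$, and everything at timestep $0$ is
empty.

\begin{assumption}[Information evolution; Assumption II.1 of \cite{YZ}]
\label{ass:evol}
For projections $\chi_h$, $\zeta_{i,h}$ and $\phi_{i,h}(M_{i,h},\cdot)$:
\begin{enumerate}[(a)]
\item $Z_h^b=\chi_h(P_{(h-1)^+},U_{h-1},Y_h)$ and
$P_{i,h^-}=\zeta_{i,h}(P_{i,(h-1)^+},U_{i,h-1},Y_{i,h})$;
\item $Z_{i,h}^a=\phi_{i,h}(M_{i,h},P_{i,h^-})$ and
$P_{i,h^+}=P_{i,h^-}\setminus Z_{i,h}^a$;
\item $Y_{i,h}\in I_{i,h^-}$ and
$I_{i,(h-1)^+}\subseteq I_{i,h^-}\subseteq I_{i,h^+}$.
\end{enumerate}
\end{assumption}

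\subsection{Objective and strategies}

Given $Q_h^1,Q_h^2\succeq0$ and communication costs $\cK_h\ge0$, the team
minimizes
\[
J=\EE\Big[\ell_1+\sum_{h=1}^H\cK_h(M_h)\Big],\qquad
\ell_h:=\sum_{t=h}^H\big(\|X_t\|_{Q_t^1}^2+\|U_t\|_{Q_t^2}^2\big)
+\|X_{H+1}\|_{Q_{H+1}^1}^2 .
\]
An open-loop communication strategy is a deterministic \emph{schedule}
$M_{1:H}=m$. A control strategy makes each action a Borel function of the
agent's information after additional sharing. It is \emph{admissible} if the
actions are square integrable, and optimality always refers to admissible
strategies. This convention is tacit in \cite{YZ}, whose optimality proofs take
expectations of cross terms agent by agent. When all $Q_h^2\succ0$, every
strategy of finite cost is admissible.

\subsection{Information structures}

Let $\check I_{i,h},\check C_h,\check P_{i,h}$ be the \emph{baseline}
information sets, which follow Assumption~\ref{ass:evol} with no additional
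sharing.

\begin{assumption}[Definition II.4 and Assumptions III.2, III.4 of \cite{YZ}]
\label{ass:pn}~
\begin{enumerate}[(a)]
\item The baseline is PN: if $t<h$ and $U_{i,t}$ influences $\check I_{j,h}$,
then $\check I_{i,t}\subseteq\check I_{j,h}$.
\item An inactive action belongs to no information set.
\item If $U_{i,h}$ is active and $h<H$, then $E_{j,h+1}B_{i,h}\ne0$ for some
$j\ne i$.
\end{enumerate}
\end{assumption}

Both assumptions are in force throughout. For a fixed schedule $m$, the theorem
of \cite{YZ} concerns the \emph{expanded problem}, in which agent $i$ acts on
$I_{i,h}:=C_h\cup P_{i,h}$, where
\begin{equation}\label{eq:expand}
\begin{aligned}
C_h&:=C_{h^+}\cup\{U_{j,t}: t<h,\ I_{j,t^+}\subseteq C_{h^+},\ B_{j,t}\ne0\},\\
P_{i,h}&:=P_{i,h^+}\setminus\{U_{i,t}: t<h,\ I_{i,t^+}\subseteq C_{h^+}\}.
\end{aligned}
\end{equation}
(These objects carry tildes in \cite{YZ}.) Let $S_h:=(X_h,P_h)$ and
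$\Theta_h:=\EE[S_h\mid C_h]$. The matrices $\Ix$ and $\Ip$ extract $X_h$ and
$P_h$ from $S_h$; we suppress their time index. At the end of the horizon,
$S_{H+1}:=\Theta_{H+1}:=X_{H+1}$. A \emph{prescription} is a Borel map
$\gamma(p)=(\gamma_1(p_1),\dots,\gamma_n(p_n))$ from private information to
actions. The letter $F$ always denotes a linear prescription, that is, a
block-diagonal matrix $\diag(F_1,\dots,F_n)$.

\section{Structural Properties under Open-Loop Communication}\label{sec:structure}

We fix a schedule and establish two facts, whose proofs are in
\S\ref{app:structure}. The first is that an agent who drives the system
discloses what she knew one step later.

\begin{lemma}\label{lem:reveal}
If $U_{i,t}$ is active and $t<H$, then $I_{i,t^+}\subseteq C_{(t+1)^-}$ and
$I_{i,t}\subseteq C_{t+1}$. For every $h\in[H]$, the set $P_{i,h}$ consists of
the observations in $P_{i,h^+}$, and $C_h$ consists of the observations in
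$C_{h^+}$ and all active actions taken before $h$.
\end{lemma}

This lets us compare any strategy with doing nothing. A superscript $0$ marks
the value that a variable takes, for the same $X_1$ and noises, when all actions
are zero. Define
\[
\cH_h:=\sigma(C_h^0),\qquad e_h:=S_h^0-\EE[S_h^0\mid\cH_h],\qquad
\Sigma_h:=\cov(e_h),
\]
and $e_{H+1}:=0$. The $\sigma$-fields $\cH_h$ increase with $h$, and $e_h$ is a
centered Gaussian independent of $\cH_h$. We write $e_{i,h}$ for the block of
$e_h$ that corresponds to $P_{i,h}$.

\begin{lemma}\label{lem:error}
There are matrices $\Psi_h$, $h\in[H]$, such that under every Borel strategy of
the expanded problem,
\[
\sigma(C_h)=\cH_h\qquad\text{and}\qquad S_h=\Psi_hC_h+e_h .
\]
In particular, under every admissible strategy, $\Theta_h=\Psi_hC_h$ and
$S_h=\Theta_h+e_h$.
\end{lemma}

\section{Riccati Equations by Completion of Squares}\label{sec:riccati}

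We now solve the expanded problem; the proofs are in \S\ref{app:riccati}.
Consider the centralized LQR recursion, which involves neither the observations
nor the schedule: $\Pi_{H+1}:=Q_{H+1}^1$ and
\begin{equation}\label{eq:lqr}
\begin{gathered}
G_h:=Q_h^2+B_h^\top\Pi_{h+1}B_h,\qquad N_h:=-G_h^\dag B_h^\top\Pi_{h+1}A_h,\\
\Pi_h:=Q_h^1+N_h^\top Q_h^2N_h+(A_h+B_hN_h)^\top\Pi_{h+1}(A_h+B_hN_h).
\end{gathered}
\end{equation}
All $\Pi_h$ and $G_h$ are positive semidefinite. Put
\[
\omega_h:=\EE\|W_{0,h}\|_{\Pi_{h+1}}^2,\qquad
\rho_h(F):=\EE\|(F\Ip-N_h\Ix)e_h\|_{G_h}^2 .
\]
The next lemma says how closely the team can imitate the LQR action $N_hX_h$.

\begin{lemma}\label{lem:static}
The function $\rho_h$ attains a minimum $\rho_h^*$. Let $\theta$ be any vector
and $S=\theta+e_h$. Every prescription $\gamma$ with $\gamma(\Ip S)$ square
integrable satisfies
\[
\EE\|\gamma(\Ip S)-N_h\Ix S\|_{G_h}^2\ge\rho_h^* .
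\]
Equality holds for $\gamma(p)=N_h\Ix\theta+F_h^*(p-\Ip\theta)$, where $F_h^*$ is
any minimizer of $\rho_h$.
\end{lemma}

Summing these bounds over time solves the problem.

\begin{theorem}\label{thm:lqr}
Suppose that Assumptions~\ref{ass:evol} and~\ref{ass:pn} hold, and fix a
schedule. For $h\in[H+1]$, let
\[
V_h(\theta):=\|\Ix\theta\|_{\Pi_h}^2+c_h,\qquad
c_h:=\EE\|\Ix e_h\|_{\Pi_h}^2+\sum_{t=h}^H(\omega_t+\rho_t^*).
\]
For $h\in[H]$, every admissible strategy of the expanded problem satisfies
$\EE[\ell_h\mid C_h]\ge V_h(\Theta_h)$ almost surely. Equality holds if, for all
$t\ge h$,
\begin{equation}\label{eq:opt}
U_t=N_t\Ix\Theta_t+F_t^*(P_t-\Ip\Theta_t),\qquad F_t^*\in\arg\min\rho_t .
\end{equation}
\end{theorem}

Conditioning on $\Theta_h$ shows that $V_h(\Theta_h)$ is the minimum of
$\EE[\ell_h\mid\Theta_h]$ over the control laws used from $h$ on, whatever
admissible laws were used before. Thus $V_h$ is the \emph{value function} of
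\cite{YZ}. Rewriting the solution in terms of the filter gains gives their
theorem.

\begin{theorem}[Theorem IV.6 of \cite{YZ}]\label{thm:main}
Suppose that Assumptions~\ref{ass:evol} and~\ref{ass:pn} hold. Fix a schedule,
and consider the expanded problem with admissible strategies.
\begin{enumerate}[(a)]
\item A Kalman filter yields strategy-independent matrices such that, for $h<H$,
\begin{equation}\label{eq:filter}
\Theta_{h+1}=K_{h+1}^1\Theta_h+K_{h+1}^2P_h+K_{h+1}^3U_h+K_{h+1}^4Y_{h+1}.
\end{equation}
\item Let $L_H^1=L_H^3=B_H$, $L_H^2=L_H^4=A_H\Ix$, and, for $h<H$,
\begin{gather*}
L_h^1=L_h^3=K_{h+1}^3+K_{h+1}^4E_{h+1}B_h,\\
L_h^4=K_{h+1}^2\Ip+K_{h+1}^4E_{h+1}A_h\Ix,\qquad L_h^2=K_{h+1}^1+L_h^4 .
\end{gather*}
The value function is $V_h(\theta)=\theta^\top R_h\theta+c_h$, where
$R_{H+1}=Q_{H+1}^1$ and
\begin{equation}\label{eq:riccati}
\begin{aligned}
\hat\cE_h&=-\big(Q_h^2+(L_h^1)^\top R_{h+1}L_h^1\big)^\dag
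(L_h^1)^\top R_{h+1}L_h^2,\\
R_h&=\Ix^\top Q_h^1\Ix+\hat\cE_h^\top Q_h^2\hat\cE_h
+(L_h^1\hat\cE_h+L_h^2)^\top R_{h+1}(L_h^1\hat\cE_h+L_h^2).
\end{aligned}
\end{equation}
\item The function
\[
\tau_h(F):=\tr\big(F\Ip\Sigma_h\Ip^\top F^\top Q_h^2\big)
+\tr\big((L_h^3F\Ip+L_h^4)\Sigma_h(L_h^3F\Ip+L_h^4)^\top R_{h+1}\big)
\]
attains its minimum over block-diagonal $F$. For any minimizers $F_h^*$, put
$\cE_h^*:=\hat\cE_h-F_h^*\Ip$. Then the strategy $U_h=\cE_h^*\Theta_h+F_h^*P_h$
is optimal.
\item Let
$\cQ_h(\theta,\gamma):=\EE[\|X_h\|_{Q_h^1}^2+\|U_h\|_{Q_h^2}^2+V_{h+1}(\Theta_{h+1})]$,
for one step of the system and the filter started from $\Theta_h=\theta$ and
$S_h=\theta+e_h$, with $U_h=\gamma(P_h)$ square integrable. For every $\theta$,
the Bellman equation $V_h(\theta)=\min_\gamma\cQ_h(\theta,\gamma)$ holds, and
$\gamma(p)=\cE_h^*\theta+F_h^*p$ attains the minimum.
\end{enumerate}
\end{theorem}

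The proof shows that $R_h=\Ix^\top\Pi_h\Ix$, that $\hat\cE_h=N_h\Ix$, and that
$\tau_h-\rho_h$ is constant. One Riccati recursion of the size of the state
therefore serves all schedules.

\medskip
\noindent\textbf{Returning to the original problem.}
The number $\rho_h^*$ depends on the schedule only through $m_{1:h}$. Define
\[
J^{\rm LQR}:=\EE\|X_1\|_{\Pi_1}^2+\sum_{h=1}^H\omega_h,\qquad
f(m):=J^{\rm LQR}+\sum_{h=1}^H\big(\rho_h^*(m_{1:h})+\cK_h(m_h)\big).
\]

\begin{corollary}\label{cor:open}
Under Assumptions~\ref{ass:evol} and~\ref{ass:pn}, the least cost of an
admissible strategy in the unexpanded problem with schedule $m$ is $f(m)$, and a
linear strategy attains it. Hence JCCO with open-loop communication has the
optimal cost $\min_mf(m)$, attained with linear control.
\end{corollary}

\section{Extension to Closed-Loop Communication Strategies}\label{sec:closed}

In \cite[\S V]{YZ}, communication may depend on common information:
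\begin{equation}\label{eq:closed}
M_h=g_h^m(C_{h^-},M_{1:h-1}),\qquad U_{i,h}=g_{i,h}^a(I_{i,h^+},M_{1:h}).
\end{equation}
That problem is treated there by a dynamic program over conditional means and
communication histories. Our lower bounds hold conditionally on the common
information, so they settle it directly (see \S\ref{app:closed}). The analogue
for a single controller is the optimality of open-loop measurement scheduling
\cite{MPD}, which \cite{Andersland} proved by conditioning.

\begin{corollary}\label{cor:closed}
Under Assumptions~\ref{ass:evol} and~\ref{ass:pn}, every Borel strategy of the
form \eqref{eq:closed} with square-integrable control actions has
$J\ge\EE f(M_{1:H})\ge\min_mf(m)$. Thus an open-loop schedule with linear
control is optimal in this class.
\end{corollary}

\section{Numerical Example}

As a check, we evaluate $f$ on the scalar example with $n=H=2$ in
\cite[\S VI]{YZ}, for the schedule that shares $Y_{1,1}$ and $Y_{2,2}$. With the
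data given there, \eqref{eq:lqr} yields $(\Pi_1,\Pi_2,\Pi_3)=(5.7970,6.6428,8)$
and $J^{\rm LQR}=37.5581$. At each timestep only one agent $k$ has private
information. If $s$ and $s'$ are the conditional variances of $X_h$ given $C_h$
and given $I_{k,h}$, then
\[
\rho_h^*=s\,N_h^\top G_hN_h-(s-s')\,(G_hN_h)_k^2/(G_h)_{kk}.
\]
We find $(s,s')=(0.5848,0.4680)$ and $\rho_1^*=4.5816$ at $h=1$, and
$(s,s')=(0.4448,0.3769)$ and $\rho_2^*=3.8077$ at $h=2$. The control cost is
$J^{\rm LQR}+\rho_1^*+\rho_2^*\approx45.947$, which is the value reported
in \cite{YZ}.

\section{Concluding Remarks}

We derived the Riccati solution of \cite{YZ} from the LQR identity and the
strategy independence of one estimation error. Under the stated assumptions, a
schedule affects the optimal control cost only through the least-squares values
$\rho_h^*$. The argument does not cover communication decided from private
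information, since the decision to share is then informative in itself.

\appendix
\section{Deferred Details of \S\ref{sec:structure}}\label{app:structure}

\subsection*{Proof of Lemma~\ref{lem:reveal}}
By Assumption~\ref{ass:evol}(a),(b) and induction on $t$, an agent's private
information holds only her own labels, and $P_{i,t^+}\subseteq\check P_{i,t}$.

Let $U_{i,t}$ be active with $t<H$. By Assumption~\ref{ass:pn}(c), it influences
$Y_{j,t+1}\in\check I_{j,t+1}$ for some $j\ne i$. Partial nestedness gives
$\check P_{i,t}\subseteq\check I_{j,t+1}$. The labels in $\check P_{i,t}$ are
neither private to $j$ nor in $\check C_t$. They therefore lie in
$\check C_{t+1}\setminus\check C_t$, and so are on the list of $\chi_{t+1}$.
Hence $\chi_{t+1}$ keeps all of $P_{i,t^+}$ under our schedule too, and
$I_{i,t^+}\subseteq C_{(t+1)^-}$.

It follows that every active action taken before $h$ meets the inclusion
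condition in \eqref{eq:expand}. Inactive actions appear nowhere, by
Assumption~\ref{ass:pn}(b). This gives the descriptions of $C_h$ and $P_{i,h}$,
and then $I_{i,t}\subseteq C_t\cup I_{i,t^+}\subseteq C_{t+1}$. \qed

\subsection*{Proof of Lemma~\ref{lem:error}}
Let $a_h$ be the vector of active actions taken before $h$. By linearity of
\eqref{eq:system}, the differences $S_h-S_h^0$, $C_h-C_h^0$ and
$I_{i,h}-I_{i,h}^0$ are fixed linear functions of $a_h$. By
Lemma~\ref{lem:reveal}, $a_h$ is a subvector of $C_h$. Thus $C_h^0$ is a fixed
linear function of $C_h$, and so is
\[
S_h-e_h=(S_h-S_h^0)+\EE[S_h^0\mid C_h^0].
\]
This defines $\Psi_h$ and shows that $\cH_h\subseteq\sigma(C_h)$.

For the reverse inclusion, it suffices that $a_h$ be $\cH_h$-measurable. This is
clear for the empty vector $a_1$. Suppose that it holds for some $h<H$, and let
$U_{i,h}$ be active. By Lemma~\ref{lem:reveal}, $I_{i,h}^0$ is a subvector of
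$C_{h+1}^0$. So $I_{i,h}$, being a function of $(I_{i,h}^0,a_h)$, is
$\cH_{h+1}$-measurable. The same is then true of $U_{i,h}$, and hence of
$a_{h+1}$. \qed

\section{Deferred Details of \S\ref{sec:riccati}}\label{app:riccati}

\subsection*{Proof of Lemma~\ref{lem:static}}
Since $\rho_h(F)$ is the squared Frobenius norm of
$G_h^{1/2}(F\Ip-N_h\Ix)\Sigma_h^{1/2}$, minimizing it is a finite-dimensional
least-squares problem, which has a solution.

The $i$-th block of $\gamma(\Ip S)$ is a square-integrable function of
$e_{i,h}$. Project it in $L^2$ onto the affine functions of $e_{i,h}$, to write
it as $u_i+F_ie_{i,h}+r_i$ with $u_i$ constant, $\EE r_i=0$ and
$\EE[r_ie_{i,h}^\top]=0$. The residual $r_i$ is a function of $e_{i,h}$, and
$\EE[e_h\mid e_{i,h}]$ is linear in $e_{i,h}$. Therefore
$\EE[r_ie_h^\top]=\EE\big[r_i\,\EE[e_h\mid e_{i,h}]^\top\big]=0$. All cross
terms thus vanish, and
\[
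\EE\|\gamma(\Ip S)-N_h\Ix S\|_{G_h}^2
=\|u-N_h\Ix\theta\|_{G_h}^2+\rho_h(F)+\EE\|r\|_{G_h}^2\ \ge\ \rho_h^* .
\]
Equality holds when $u=N_h\Ix\theta$, $F=F_h^*$ and $r=0$. \qed

\subsection*{Proof of Theorem~\ref{thm:lqr}}
If $G_tz=0$, then $\|B_tz\|_{\Pi_{t+1}}^2=0$, so $\Pi_{t+1}B_tz=0$. The columns
of $B_t^\top\Pi_{t+1}A_t$ are thus orthogonal to $\ker G_t$, whence
$G_tN_t=-B_t^\top\Pi_{t+1}A_t$. Expanding around $u=N_tx$ now gives, for all $x$
and $u$,
\begin{equation}\label{eq:square}
\|x\|_{Q_t^1}^2+\|u\|_{Q_t^2}^2+\EE\|A_tx+B_tu+W_{0,t}\|_{\Pi_{t+1}}^2
=\|x\|_{\Pi_t}^2+\|u-N_tx\|_{G_t}^2+\omega_t .
\end{equation}
For $t\ge h$, the noise $W_{0,t}$ is independent of $(X_t,U_t,C_h)$. We may
therefore apply \eqref{eq:square} to $(X_t,U_t)$ and telescope:
\begin{equation}\label{eq:telescope}
\EE[\ell_h\mid C_h]=\EE\big[\|X_h\|_{\Pi_h}^2\mid C_h\big]
+\sum_{t=h}^H\Big(\omega_t+\EE\big[\|U_t-N_tX_t\|_{G_t}^2\mid C_h\big]\Big).
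\end{equation}
By Lemma~\ref{lem:error}, $S_t=\Psi_tC_t+e_t$ with $e_t$ independent of $C_t$.
So the first term on the right is
$\|\Ix\Theta_h\|_{\Pi_h}^2+\EE\|\Ix e_h\|_{\Pi_h}^2$. Moreover, once the value
of $C_t$ is fixed, $U_t$ is a prescription applied to $\Ip(\theta+e_t)$ with
$\theta=\Psi_tC_t$. By Fubini's theorem, it is square integrable for almost
every such value. Lemma~\ref{lem:static} gives
\begin{equation}\label{eq:stage}
\EE\big[\|U_t-N_tX_t\|_{G_t}^2\mid C_t\big]\ge\rho_t^*,
\end{equation}
with equality under \eqref{eq:opt}. The law \eqref{eq:opt} is admissible, since
its $i$-th block is linear in $(C_t,P_{i,t})$. As $C_h\subseteq C_t$, inserting
\eqref{eq:stage} into \eqref{eq:telescope} proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
We compute the filter in \textbf{Part 1}, and match the stated formulas with
Theorem~\ref{thm:lqr} in \textbf{Parts 2} and \textbf{3}.

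\medskip\noindent\textbf{Part 1: the filter.}
Let $h<H$, and let $O_{h+1}$ collect the observations in $C_{h+1}\setminus C_h$.
By Assumption~\ref{ass:evol} and Lemma~\ref{lem:reveal}, both $P_{h+1}$ and
$O_{h+1}$ are subvectors of $(P_h,Y_{h+1})$. Write $O_{h+1}=T^pP_h+T^yY_{h+1}$.
Substituting \eqref{eq:system}, we obtain
\begin{equation}\label{eq:aug}
S_{h+1}=\bar AS_h+\bar BU_h+w,\qquad O_{h+1}=\bar ES_h+\bar DU_h+v,
\end{equation}
where $w$ and $v$ are linear in the fresh noises
$W_{0,h},W_{1,h+1},\dots,W_{n,h+1}$, and
\[
\Ix\bar A=A_h\Ix,\quad \Ix\bar B=B_h,\quad
\bar E=T^p\Ip+T^yE_{h+1}A_h\Ix,\quad \bar D=T^yE_{h+1}B_h .
\]
The Gaussian vector $(e_h,w,v)$ is independent of $\cH_h$. Up to
$\cH_h$-measurable terms, $S_{h+1}^0$ equals $\bar Ae_h+w$ and $O_{h+1}^0$ equals
the innovation $\nu:=\bar Ee_h+v$. Hence $\cH_{h+1}=\cH_h\vee\sigma(\nu)$, and
Gaussian conditioning gives
\begin{equation}\label{eq:err}
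e_{h+1}=\bar Ae_h+w-\Lambda\nu,
\end{equation}
with the Kalman gain
$\Lambda=(\bar A\Sigma_h\bar E^\top+\cov(w,v))(\bar E\Sigma_h\bar E^\top+\cov(v))^\dag$.
The covariance update is
$\Sigma_{h+1}=\bar A\Sigma_h\bar A^\top+\cov(w)-\Lambda\cov(\nu)\Lambda^\top$.
Subtracting \eqref{eq:err} from \eqref{eq:aug} and using
Lemma~\ref{lem:error},
\begin{equation}\label{eq:mean}
\Theta_{h+1}=\bar A\Theta_h+\bar BU_h+\Lambda\nu,\qquad
\nu=O_{h+1}-\bar E\Theta_h-\bar DU_h .
\end{equation}
This is (a), with $K_{h+1}^1=\bar A-\Lambda\bar E$, $K_{h+1}^2=\Lambda T^p$,
$K_{h+1}^3=\bar B-\Lambda\bar D$ and $K_{h+1}^4=\Lambda T^y$. The matrices in (b)
become
\begin{equation}\label{eq:L}
L_h^1=L_h^3=\bar B,\qquad L_h^2=\bar A,\qquad L_h^4=\Lambda\bar E .
\end{equation}
Equations \eqref{eq:aug}--\eqref{eq:L} also hold at $h=H$, with
$O_{H+1}=X_{H+1}$, $\bar A=\bar E=A_H\Ix$, $\bar B=\bar D=B_H$, $w=v=W_{0,H}$,
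and $\Lambda$ the identity.

\medskip\noindent\textbf{Part 2: the Riccati equation.}
By \eqref{eq:L}, $\Ix L_h^1=B_h$ and $\Ix L_h^2=A_h\Ix$. Suppose that
$R_{h+1}=\Ix^\top\Pi_{h+1}\Ix$, as is the case for $h=H$. Comparing
\eqref{eq:riccati} with \eqref{eq:lqr} then gives $\hat\cE_h=N_h\Ix$ and
$R_h=\Ix^\top\Pi_h\Ix$. By induction these identities hold for all $h$, and (b)
follows from Theorem~\ref{thm:lqr}.

\medskip\noindent\textbf{Part 3: the private gains.}
Consider the step that defines $\cQ_h(\theta,\gamma)$. In it, the filter
\eqref{eq:mean} again has $\nu=\bar Ee_h+v$, so \eqref{eq:aug} and
\eqref{eq:err} give
\[
X_{h+1}=\Ix\Theta_{h+1}+\Ix e_{h+1},\qquad
\Ix\Theta_{h+1}=A_h\Ix\theta+B_hU_h+\Ix\Lambda\nu .
\]
The term $B_hU_h$ depends only on the blocks
$e_{i,h}=P_{i,h}^0-\EE[P_{i,h}^0\mid\cH_h]$ for which $U_{i,h}$ is active. For
$h<H$, these blocks are $\cH_{h+1}$-measurable by Lemma~\ref{lem:reveal}, and so
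is $\nu$. Thus $\Ix\Theta_{h+1}$ is independent of $e_{h+1}$, which is trivially
true for $h=H$ as well. It follows that
$\EE V_{h+1}(\Theta_{h+1})=\EE\|X_{h+1}\|_{\Pi_{h+1}}^2+\sum_{t>h}(\omega_t+\rho_t^*)$,
and \eqref{eq:square} yields
\begin{equation}\label{eq:Q}
\cQ_h(\theta,\gamma)=V_h(\theta)+\EE\|U_h-N_hX_h\|_{G_h}^2-\rho_h^* .
\end{equation}

Take $\theta=0$ and $\gamma(p)=Fp$. Then
$\Theta_{h+1}=(L_h^3F\Ip+L_h^4)e_h+\Lambda v$, with $v$ independent of $e_h$. Up
to terms that do not involve $F$, the left side of \eqref{eq:Q} is $\tau_h(F)$,
by (b), and the right side is $\rho_h(F)$. So $\tau_h$ and $\rho_h$ have the same
minimizers. Since $\hat\cE_h=N_h\Ix$, the strategy in (c) is exactly
\eqref{eq:opt}, and (c) follows from Theorem~\ref{thm:lqr} with $h=1$. Finally,
(d) follows from \eqref{eq:Q} and Lemma~\ref{lem:static}. \qed

\subsection*{Proof of Corollary~\ref{cor:open}}
By Theorem~\ref{thm:lqr}, the optimal cost of the expanded problem is
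$\EE V_1(\Theta_1)+\sum_h\cK_h(m_h)=f(m)$. This is a lower bound for the
unexpanded problem, because $I_{i,h^+}\subseteq I_{i,h}$ by
Lemma~\ref{lem:reveal}. Conversely, each label in $I_{i,h}\setminus I_{i,h^+}$ is
an earlier action $U_{j,t}$ with $I_{j,t^+}\subseteq C_{h^+}$. Working forward in
$h$, replace each such action in \eqref{eq:opt} by its linear expression in
$I_{j,t^+}$. The result is a linear strategy of the unexpanded problem that
takes the same actions. The last claim holds because there are finitely many
schedules. \qed

\section{Deferred Details of \S\ref{sec:closed}}\label{app:closed}

\subsection*{Proof of Corollary~\ref{cor:closed}}
Fix $h$ and a schedule $m$, and let $\Omega:=\{M_{1:h}=m_{1:h}\}$. With the same
$X_1$ and noises, run a second system that uses the schedule $m$ and the control
laws $g_{i,t}^a(\cdot,m_{1:t})$. The two systems agree until the first timestep
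$t$ with $M_t\ne m_t$. Hence they have the same $(X_h,U_h)$ on $\Omega$, and
$\Omega$ is the event that $g_t^m(C_{t^-},m_{1:t-1})=m_t$ for all $t\le h$ in the
second system. In particular, $\Omega$ is determined by that system's $C_h$.

Lemma~\ref{lem:error} applies to the second system, whose action $U_h$ is square
integrable on $\Omega$. The argument for \eqref{eq:stage} is therefore valid on
$\Omega$, and it gives
\[
\EE\big[\mathbf 1_\Omega\|U_h-N_hX_h\|_{G_h}^2\big]
\ge\mathbb P(\Omega)\,\rho_h^*(m_{1:h}).
\]
Summing over $m_{1:h}$, we get
$\EE\|U_h-N_hX_h\|_{G_h}^2\ge\EE\rho_h^*(M_{1:h})$ in the closed-loop system.
There too $W_{0,h}$ is independent of $(X_h,U_h)$, so telescoping
\eqref{eq:square} gives
\[
J=J^{\rm LQR}+\sum_{h=1}^H\EE\big[\|U_h-N_hX_h\|_{G_h}^2+\cK_h(M_h)\big]
\ge\EE f(M_{1:H}).
\]
By Corollary~\ref{cor:open}, an open-loop schedule with linear control attains
$\min_mf(m)$. \qed

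\end{document}
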